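\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathsf F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\Ret}{\mathsf R_k}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator*{\av}{av}

\title{\Large Sharp Capacity Thresholds for Streaming Associative Memory:\\
$4n\log_2 n$ in One Pass and $4n\ln n$ in Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must a $d\times d$ linear memory be when the $n$ associations it has to store arrive in a stream and cannot be kept? For Gaussian embeddings and unrestricted access to the data, Barnfield, Kim, Nichani, Lee and Lu showed that top-1 retrieval becomes possible at $d^2=2n\ln n$. We prove that for a learner that reads the data once, the sharp threshold is $d^2=4n\log_2 n$, a quarter of a bit per matrix entry. A second pass lowers the threshold to $4n\ln n$, and further passes do not lower it again.

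Both thresholds are attained by outer-product rules with $O(d^2\log d)$ bits of state. The converses hold for arbitrary update rules, provided that the number of passes times the number of state bits is $o(nd)$. This condition is optimal up to a logarithmic factor. We also find both thresholds, in closed form, for the Tail-Average Margin criterion with any fixed list size.

The converses rest on a dual certificate that holds in expectation. Its weights are computed from Gaussian copies of the data that are independent of the learner's state.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear associative memory stores pairs of keys $v_i$ and targets $u_i$ in one matrix $W\in\R^{d\times d}$. Presented with $v_i$, it returns the target $u_j$ that maximizes $u_j^\top Wv_i$. This model goes back to Kohonen \cite{kohonen}, and it now serves to describe both factual recall in transformers \cite{nichani} and the recurrent state of linear attention \cite{schlag}.

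We take all $2n$ embeddings to be independent $\mathcal N(0,I_d/d)$ vectors. Retrieval does not depend on scale, so we work with the standard Gaussian vectors and scores
\[
g_i=\sqrt d\,u_i,\qquad h_i=\sqrt d\,v_i,\qquad s_{j,i}=g_j^\top Wh_i .
\]
Top-1 retrieval means that $s_{i,i}>s_{j,i}$ for all $i\ne j$. Barnfield, Kim, Nichani, Lee and Lu \cite{source} proved that a retrieving matrix exists when $d^2/(n\log n)$ stays above $2$, and that none exists when it stays below $2$. Here and below, $\log$ is the natural logarithm. They also showed that the correlation matrix memory (CMM) $\sum_i u_iv_i^\top$ succeeds above the constant $8$.

Their two constructions use the data very differently. CMM looks at each pair once and may then discard it. The optimal construction goes back to every key, compares it with every target, and repairs the keys whose margin is small. Keeping the data for this purpose takes $2nd=d^{3-o(1)}$ numbers, far more than the $d^2$ numbers of the memory being built. A recurrent layer, or a learner without a replay buffer, has no such storage. This leads to our question:

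\begin{center}
\emph{How much of the gap between $8$ and $2$ can be closed\\ by a learner that cannot keep the data?}
\end{center}

We answer it for top-1 retrieval and, more generally, for the Tail-Average Margin (TAM) criterion of \cite{source} with a fixed list size $k$. That criterion asks that
\begin{equation}\label{eq:tam}
s_{i,i}>\frac1k\sum_{r=1}^k s_{j_r,i}\qquad\text{for all distinct } i,j_1,\dots,j_k .
\end{equation}
It places every matched target among the top $k$ candidates, and for $k=1$ it is top-1 retrieval.

\subsection{Summary of main results}

\paragraph{Sharp one-pass capacity.}
Theorem~\ref{thm:one} shows that for one-pass learners with $o(nd)$ bits of state, the top-1 threshold is
\[
d^2=\frac{4}{\log 2}\,n\log n=4n\log_2 n .
\]
A matching of $n$ keys to $n$ targets carries $(1+o(1))n\log_2n$ bits, so this is a quarter of a bit per entry of $W$. An optimal rule cancels the cross-talk that it can already measure, and writes early pairs more strongly than late ones.

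\paragraph{Only one extra pass helps.}
Theorem~\ref{thm:many} shows that with $p\ge2$ passes the top-1 threshold is $d^2=4n\log n$, as long as the state size $S$ satisfies $pS=o(nd)$. At $S\asymp d^2\log d$ this allows $d^{1-o(1)}$ passes. The constant $2$ becomes attainable at $pS=O(nd\log d)$ (Remark~\ref{rem:tight}).

\paragraph{Short lists.}
Both theorems hold for every fixed $k$. The critical values of $d^2/(n\log n)$ are as follows. With unrestricted access, the constant $2$ suffices for every $k$.
\begin{center}
\begin{tabular}{l|cccc}
 & $k=1$ & $k=2$ & $k=3$ & limit as $k\to\infty$\\\hline
one pass & $4/\log2\approx5.77$ & $\approx5.30$ & $\approx5.22$ & $2/(2\log2-1)\approx5.18$\\
two or more passes & $4$ & $3$ & $8/3$ & $2$
\end{tabular}
\end{center}

\paragraph{An averaged dual certificate.}
The converse in \cite{source} finds a nonnegative combination of the retrieval constraints that vanishes identically. Above the constant $2$ the constraints are feasible, so no such combination exists. We instead build nonnegative weights, depending on the learner, under which the \emph{expected} margin of its output is negative. The weights are functions of a Gaussian copy of the data that is close to the true data but independent of what the learner remembers.

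\subsection{Related work}

\paragraph{Storage capacity.}
The closest work is \cite{source}. From it we take the model, the TAM criterion, the device of writing corrections in a small reserve block, and the idea of weighting the constraints by tilted Gaussian laws. The constant $2$ was predicted independently by Giorlandino, Goldt and Maillard \cite{ggm}. Lee, Iman and Ahn \cite{lia} have since determined the best recall fraction beyond the threshold, including under rank constraints. These thresholds concern matrices chosen with all the data in view. Guo et al.\ \cite{guo} study the plain outer-product rule when one choice of embeddings must serve every assignment. To our knowledge, the best previous bounds on the top-1 constant for streaming learners were $2$ from below and $8$ from above.

\paragraph{Incremental writing rules.}
Subtracting the current prediction before writing is the idea of the delta rule \cite{widrow,schlag}, and Storkey \cite{storkey} used a related correction in Hopfield networks. Time-dependent writing strengths appear in models of working memory \cite{mnt}. Our one-pass rule combines these two ideas with the reserve block. The new ingredients are the schedule of strengths and the proof that no other rule does better.

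\paragraph{Memory lower bounds.}
Dagan, Kur and Shamir \cite{dks} showed that finding a linear separator in one pass can require memory quadratic in the dimension, and we use their model of computation. Chen, Papadimitriou and Peng \cite{cpp} proved memory bounds for continual learning, and Dagan and Shamir \cite{ds} for detecting one correlated pair among many. These results bound the order of the memory needed on suitable hard instances. Our aim is to locate the exact load at which small-memory learners fail on the standard random instance.

\paragraph{Transport and Gaussian correlation.}
Transportation inequalities have been used for information-theoretic converses since Marton \cite{marton}; see also \cite{pw}. The fact that short messages cannot reveal a weak correlation between Gaussian vectors underlies the lower bounds for Gap-Hamming \cite{cr} and for correlation estimation \cite{hlps}. We need a version of it that controls tuples of polynomially small probability, with the exact exponent. Our conditioning on success in earlier groups of constraints is borrowed from proofs of parallel repetition \cite{raz}.

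\subsection*{Notation}

We write $\av$ for the arithmetic mean over a finite index set, $\|\cdot\|_*$ for the nuclear norm, and $\mathsf I(\cdot\,;\cdot)$ for mutual information in nats. The list of all keys is $H=(h_1,\dots,h_n)$. An event holds with high probability if its probability tends to one. Implied constants may depend on any parameter that is held fixed as $n\to\infty$.

\section{Streaming retrieval: the sharp thresholds}

\begin{definition}[Streaming learner]
A $p$-pass learner with $S$ bits has a state in $\{0,1\}^S$ and reads the pairs in the order $1,\dots,n$, $p$ times over. At each step, the new state is an arbitrary measurable function of the step number, the old state, the exact current pair, and a random seed independent of the data. The output $W$ is a measurable function of the final state and the seed.
\end{definition}

The learner sees the targets only in the stream, and any target that it retains counts against its state. Its running time is unlimited. For $J\subseteq[n]$, let $\Ret(J)$ be the event that the output satisfies \eqref{eq:tam} for all distinct indices in $J$, and let $\Ret=\Ret([n])$. Define
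\begin{equation}\label{eq:ck}
c_k=\left[\log\frac{2k}{k+1}+\frac{\log(1+1/k)-(k-1)}{2(k+1)}\right]^{-1},
\qquad\text{so that}\qquad c_1=\frac4{\log2}.
\end{equation}

\begin{theorem}[Sharp one-pass threshold]\label{thm:one}
Fix $k\ge1$ and let $n,d\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\liminf d^2/(n\log n)>c_k$, an explicit one-pass learner with $O(d^2\log d)$ bits has $\P(\Ret)\to1$.
\item If $\limsup d^2/(n\log n)<c_k$, every one-pass learner with $o(nd)$ bits has $\P(\Ret)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp multi-pass threshold]\label{thm:many}
Fix $k\ge1$ and let $n,d\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\liminf d^2/(n\log n)>2+2/k$, an explicit two-pass learner with $O(d^2\log d)$ bits has $\P(\Ret)\to1$.
\item If $\limsup d^2/(n\log n)<2+2/k$, every $p$-pass learner with $S$ bits and $pS=o(nd)$ has $\P(\Ret)\to0$. Here $p$ may grow with $n$.
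\end{enumerate}
\end{theorem}

Section~\ref{sec:heur} explains where the constants come from. The achievability statements are proved in Section~\ref{sec:ach} and the converses in Section~\ref{sec:conv}.

\subsection{Future cross-talk and the origin of the constants}\label{sec:heur}

We begin with a heuristic. Normalize $\|W\|_\F=1$, so that a competing score is roughly standard Gaussian. Giving pair $i$ the signal $\beta_i$ uses a share $\beta_i^2/d^2$ of the squared norm. Let $q$ be the share used by the pairs that come after $i$. On reading pair $i$, the learner can measure and cancel the cross-talk from earlier pairs. Later pairs will add noise of variance $q$, which it can no longer measure.

About $n^{1-t_-^2/2}$ keys lose $t_-\sqrt{q\log n}$ to this noise. About $n^{k+1-(t_-^2+kt_+^2)/2}$ tuples consist of such a key and $k$ competitors that each score $t_+\sqrt{\log n}$. Both exponents are nonnegative on the region
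\[
\mathcal T_k=\{(t_-,t_+)\in[0,\infty)^2:\ t_-^2\le2,\ \ t_-^2+kt_+^2\le2(k+1)\}.
\]
A learner that cannot find these tuples must protect every key against them. It therefore needs $\beta_i\ge y_k(q)\sqrt{\log n}$, where
\begin{equation}\label{eq:y}
y_k(q)=\max_{\mathcal T_k}\,(t_-\sqrt q+t_+)=
\begin{cases}
\sqrt{2(k+1)(q+1/k)},&0\le q\le k^{-2},\\
\sqrt2\,(1+\sqrt q),&q\ge k^{-2}.
\end{cases}
\end{equation}
The first case is Cauchy--Schwarz on the ellipse. In the second, the constraint $t_-^2\le2$ is active and $t_-=t_+=\sqrt2$.

Each pair thus changes $q$ by $y_k(q)^2\log n/d^2$, and $q$ must stay in $[0,1]$. So $n\log n/d^2$ can be at most
\begin{equation}\label{eq:int}
\int_0^1\frac{dq}{y_k(q)^2}=\frac{\log(1+1/k)}{2(k+1)}+\int_{1/k}^1\frac{s\,ds}{(1+s)^2}=\frac1{c_k}.
\end{equation}
For $k=1$ the integrand is $1/(4(1+q))$, which accounts for the factor $\log2$.

A second pass can cancel all the cross-talk in each signal. It cannot find an exceptional competitor, because that would require having $g_j$ and $h_i$ at hand together. The requirement becomes $\beta_i\ge y_k(0)\sqrt{\log n}$, and $y_k(0)^2=2+2/k$. The proofs below use only the identities \eqref{eq:y} and \eqref{eq:int} from this discussion.

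\subsection{Achievability by cancelling measured cross-talk}\label{sec:ach}

We need one tail bound, which is proved in Appendix~\ref{app:cross}.

\begin{lemma}[Weighted cross-talk]\label{lem:cross}
Let $g_t,h_t$, $t\in[n]$, be independent standard Gaussian vectors in dimension $D=n^{1/2+o(1)}$. Let $\beta\in\R^n$ be deterministic, with $\|\beta\|_\infty\le\log n$. For $A\subseteq[n]$ put
\[
\xi_{j,i}(A)=\frac1{D^2}\sum_{t\in A,\ (t,t)\ne(j,i)}\beta_t\langle g_j,g_t\rangle\langle h_t,h_i\rangle,
\qquad V(A)=\frac1{D^2}\sum_{t\in A}\beta_t^2 .
\]
Fix $x>0$. For large $n$, uniformly over $i$, distinct $j_0,\dots,j_k$, sets $A_r$ and numbers $\theta_r\in[-1,1]$,
\[
\P\left(\sum_{r=0}^k\theta_r\xi_{j_r,i}(A_r)>\Big(2x\log n\sum_{r=0}^k\theta_r^2V(A_r)\Big)^{1/2}+1\right)\le2n^{-x}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:one}(i) and \ref{thm:many}(i)]
After discarding coordinates, we may assume that $d^2/(n\log n)\to c$, where $c$ is finite and above the relevant threshold. Choose $\epsilon>0$ so that $c/(1+2\epsilon)^2$ is still above it. Split each vector into a base part of dimension $d_0=d-d_1$ and a reserve part of dimension $d_1=\lceil d/\log\log n\rceil$, marked by superscripts $0$ and $1$. Both learners output $W=\operatorname{diag}(W^0,W^1)$, with
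\[
W^0=\frac1{d_0^2}\sum_{t=1}^n\beta_t\,g_t^0(h_t^0)^\top,\qquad
W^1=\frac1{d_1^2}\sum_{t=1}^n w_t\,g_t^1(h_t^1)^\top .
\]
Below, $\xi$ and $V$ refer to the base part.

\emph{Step 1: The rules.} The one-pass learner uses the deterministic schedule defined backwards by
\[
q_n=0,\qquad \beta_i=(1+2\epsilon)\,y_k(q_i)\sqrt{\log n},\qquad q_{i-1}=q_i+\beta_i^2/d_0^2 .
\]
Thus $q_i=V(\{t>i\})$. It sets $w_i=-\xi_{i,i}(\{t<i\})$, which is minus the score of pair $i$ under the base matrix accumulated so far. Since $y_k$ is increasing,
\[
\int_0^{q_0}\frac{dq}{y_k(q)^2}\le\sum_{i=1}^n\frac{q_{i-1}-q_i}{y_k(q_i)^2}=(1+2\epsilon)^2\frac{n\log n}{d_0^2}<\frac1{c_k}
\]
for large $n$. Hence $q_0<1$ by \eqref{eq:int}.

The two-pass learner builds $W^0$ in its first pass, with $\beta_i=d_0/\sqrt n$. In the second pass it sets $w_i=-\xi_{i,i}([n])$, which it computes from $W^0$ and the current pair. For both rules, $V([n])\le1$ and $\|\beta\|_\infty=O(\sqrt{\log n})$.

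\emph{Step 2: The reserve block.} We have $\E w_i^2\le1$. By Markov's inequality and Lemma~\ref{lem:cross}, with high probability $\|w\|_2^2\le n\log\log n$ and $\|w\|_\infty\le\log n$. The vector $w$ is a function of the base coordinates. Conditioning on these and applying Lemma~\ref{lem:cross} to the reserve part with $x=3$, we find that all reserve cross-talk terms are
\[
O\big(1+\|w\|_2\sqrt{\log n}/d_1\big)=O\big((\log\log n)^{3/2}\big).
\]
With high probability, all the base and reserve vectors have squared norm within a factor $1\pm n^{-1/5}$ of their dimension. So, uniformly in $i$ and $j$,
\begin{equation}\label{eq:scores}
s_{j,i}=(\beta_i+w_i)\one\{i=j\}+\xi_{j,i}([n])+o(\sqrt{\log n}).
\end{equation}

\emph{Step 3: The margins.} For distinct $i,j_1,\dots,j_k$, put $Q_{i,\bj}=k^{-1}\sum_r\xi_{j_r,i}([n])$. For the two-pass rule, \eqref{eq:scores} gives the margin $\sqrt{c\log n}-Q_{i,\bj}+o(\sqrt{\log n})$. Lemma~\ref{lem:cross} with $x=(1+\epsilon)^2(k+1)$ and a union bound give
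\[
\max_{i,\bj} Q_{i,\bj}\le(1+\epsilon)\sqrt{(2+2/k)\log n}+1
\]
with high probability. All margins are then positive.

For the one-pass rule the margin is $\beta_i-P_i-Q_{i,\bj}+o(\sqrt{\log n})$, where $P_i=-\xi_{i,i}(\{t>i\})$. Let $\theta_i=1/\max\{1,k\sqrt{q_i}\}$. Union bounds over $n$ keys and over at most $n^{k+1}$ tuples give, with high probability,
\begin{align*}
P_i&\le(1+\epsilon)\sqrt{2q_i\log n}+1,\\
\theta_iP_i+Q_{i,\bj}&\le(1+\epsilon)\sqrt{2(k+1)(\theta_i^2q_i+1/k)\log n}+1 .
\end{align*}
Add $1-\theta_i$ times the first inequality to the second. In both cases of \eqref{eq:y}, this yields $P_i+Q_{i,\bj}\le(1+\epsilon)y_k(q_i)\sqrt{\log n}+2$. Since $y_k\ge\sqrt2$, every margin is at least $\epsilon\sqrt{\log n}$ for large $n$.

\emph{Step 4: Finite precision.} After every update, round the entries of $W^0$ and $W^1$ to multiples of $n^{-10}$ in $[-n^{10},n^{10}]$. This takes $O(d^2\log d)$ bits. With high probability it changes each entry of $W^0$ by at most $n^{-9}$, each entry of $W^1$ by at most $n^{-7}$, and each score by $o(1)$. The margins remain positive.
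\end{proof}

\begin{remark}[The memory condition is nearly optimal]\label{rem:tight}
The sparse repair of \cite[Proposition~2]{source} can be run with $O(d^2\log d)$ bits in $\lceil n/d\rceil+1$ passes. The first pass builds the base CMM and stores $d$ pairs. Each later pass computes the margins of the stored pairs against all targets, writes their repairs, and stores the next $d$ pairs. Rounding perturbs the margins by $o(1)$ and keeps them independent of the reserve coordinates, so the proof in \cite{source} still applies. The constant $2$ is therefore attained with $pS=O(nd\log d)$.
\end{remark}

\section{Impossibility via an averaged dual certificate}\label{sec:conv}

We now show that every learner must pay for the exceptional tuples of Section~\ref{sec:heur}. Section~\ref{sec:tools} constructs weights that concentrate on such tuples. Section~\ref{sec:local} passes from a constant probability of success to a group of constraints that almost never fails. The last two subsections evaluate the weighted margins on that group.

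\subsection{Gaussian copies and tilted weights}\label{sec:tools}

The memory bound enters only through the following form of Talagrand's inequality.

\begin{lemma}[Gaussian copy]\label{lem:copy}
Let $Y$ be a standard Gaussian vector and let $Z$ be any random vector. There is a standard Gaussian vector $\widetilde Y$, which is a function of $Y$, $Z$ and an independent uniform variable, such that $\widetilde Y$ is independent of $Z$ and $\E\|Y-\widetilde Y\|^2\le2\,\mathsf I(Y;Z)$.
\end{lemma}

\begin{proof}
By \cite{talagrand}, the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice the relative entropy. Apply this to the law of $Y$ given $Z=z$, with optimal couplings chosen measurably in $z$ \cite[Corollary~5.22]{villani}, and average over $z$.
\end{proof}

For a $d\times d$ matrix $C$ with $\|C\|_\op<1$, consider the Gaussian pair with standard marginals and $\E\gamma\zeta^\top=C$. Let $\Lambda_C(\gamma,\zeta)$ be its density with respect to an independent standard pair. For fixed $\zeta$ and standard Gaussian $\gamma$,
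\begin{equation}\label{eq:meanone}
\E_\gamma\Lambda_C(\gamma,\zeta)=1,\qquad \E_\gamma[\Lambda_C(\gamma,\zeta)\gamma]=C\zeta .
\end{equation}
In the next two lemmas $d=n^{1/2+o(1)}$. We call $C$ \emph{admissible} if $\|C\|_\F^2\le4\log n$ and $\|C\|_\op\le A\sqrt{\log n/d}$, for a fixed constant $A$. All bounds are uniform over admissible matrices, so the lemmas may be applied conditionally. Their proofs are in Appendices~\ref{app:tilt} and \ref{app:weights}.

\begin{lemma}[Tilted scores]\label{lem:tilt}
Let $g,\gamma,x,\zeta\in\R^d$ have finite fourth moments. Suppose that $\gamma$ and $\zeta$ are standard Gaussian, and that $(g,\gamma)$ is independent of $(x,\zeta)$. Let $C$ be admissible and write $\Lambda=\Lambda_C(\gamma,\zeta)$. Then, for large $n$,
\begin{align}
\big|\E[\Lambda\,g^\top x]-\E[g^\top x]-\E[x^\top C\zeta]\big|&\le\|C\|_\op\big(\E\|g-\gamma\|^2\;\E\|x\|^2\big)^{1/2},\label{eq:tilt1}\\
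\E[\Lambda\,(g^\top x)^2]&\le2(\log n)^2\,\E\big[(g^\top x)^2+d^{-2}\|g\|^4+\|x\|^4\big].\label{eq:tilt2}
\end{align}
\end{lemma}

In our applications $\E\|g-\gamma\|^2=o(d)$ and $\E\|x\|^2=O(1)$ on average. The error in \eqref{eq:tilt1} is then $o(\sqrt{\log n})$, which is below the scale of the margins.

\begin{lemma}[Total weight]\label{lem:weights}
Fix $t_\pm\ge0$ with
\begin{equation}\label{eq:strict}
t_-^2<2,\qquad t_-^2+kt_+^2<2(k+1),
\end{equation}
and let $C_\pm$ be admissible with $\|C_\pm\|_\F^2\le t_\pm^2\log n$. Let $i,j_1,\dots,j_k$ range over $k+1$ disjoint sets of size $\mu=n^{1-o(1)}$. Let $\zeta_i^\pm$ be standard Gaussian vectors such that, for $i\ne i'$, the pair $(\zeta_i^+,\zeta_{i'}^+)$ is jointly Gaussian with cross-covariance $\rho_{ii'}I_d$ and $|\rho_{ii'}|\le1/\log n$. Let all the $\gamma_i,\gamma_{j}$ be standard Gaussian vectors, independent of each other and of the $\zeta$'s. Put
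\begin{equation}\label{eq:lambda}
\lambda_{i,\bj}=\Lambda_{C_-}(\gamma_i,\zeta_i^-)\prod_{r=1}^k\Lambda_{C_+}(\gamma_{j_r},\zeta_i^+).
\end{equation}
Then $\av_{i,\bj}\lambda_{i,\bj}=T_1+T_2$, where $T_1,T_2\ge0$, $\E T_1^2=O(1)$, and $\E T_2=O(n^{-\kappa})$ for a constant $\kappa>0$.
\end{lemma}

\subsection{Reduction to one group of constraints}\label{sec:local}

Suppose that one of the two converses is false. Then $\P(\Ret)\ge2\eta$ along a subsequence, for a constant $\eta>0$. A learner can be run in a higher dimension by ignoring the extra coordinates. We may therefore assume that
\[
d^2/(n\log n)\to c,\qquad pS=o(nd),
\]
with $c>0$ strictly below the claimed threshold. We may also assume that $\|W\|_\F=1$ always, since the zero matrix fails \eqref{eq:tam}.

Let $L\ge k+1$ be a constant, to be chosen later, and put
\[
N=\lceil e^{\sqrt{\log n}}\rceil,\qquad \mu=\lfloor n/(LN)\rfloor,\qquad m=N\mu .
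\]
Note that $N=n^{o(1)}$ exceeds every power of $\log n$. Fix the seed and the last $n-Lm$ pairs at values for which $\P(\Ret([Lm]))\ge2\eta$, and regard them as part of the learner. Divide $[Lm]$ into consecutive blocks $B_1,\dots,B_L$ of size $m$, and set
\[
M_\ell=\frac1{d\sqrt m}\sum_{t\in B_\ell}g_th_t^\top,\qquad\text{so that}\qquad \E\|M_\ell\|_\F^2=1 .
\]
Each block will be partitioned into groups $B_{\ell,1},\dots,B_{\ell,N}$ of size $\mu$. We write $J_b=\bigcup_\ell B_{\ell,b}$. The two converses use different choices of data $Y_{\ell,b}$, side information $Z_{\ell,b}$, and a regularity event $\cK$.

\paragraph{One pass.}
Let $X_\ell$ be the state after block $\ell$, with $X_0$ the initial state. Let $Y_{\ell,b}$ list the targets in $B_{\ell,b}$, and let
\[
Z_{\ell,b}=(H,X_{\ell-1},X_\ell,Y_{\ell,1},\dots,Y_{\ell,b-1}).
\]
Let $\cK$ be the event that, for all groups and all $i,i'\le Lm$,
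\[
\Big\|\av_{t\in B_{\ell,b}}h_th_t^\top-I_d\Big\|_\op\le n^{-1/5},\qquad
\big|\langle h_i,h_{i'}\rangle/d-\one\{i=i'\}\big|\le n^{-1/5}.
\]
Both $\sqrt{d/\mu}$ and $d^{-1/2}$ are $n^{-1/4+o(1)}$, so standard Gaussian bounds give $\P(\cK)\to1$.

\paragraph{Several passes.}
Let $X$ list the states at the end of every block in every pass. It has at most $pLS$ bits and determines $W$. Let $Y_{\ell,b}$ list the targets and the keys in $B_{\ell,b}$. Let $Z_{\ell,b}$ consist of $X$ and all pairs in $J_1\cup\dots\cup J_{b-1}$, and let $\cK$ be the whole probability space.

\medskip
In both cases, $Y_{\ell,b}$ is independent of the part of $Z_{\ell,b}$ other than $X_\ell$ or $X$, respectively. The chain rule therefore bounds the total information by the entropy of $X_\ell$ or $X$:
\begin{equation}\label{eq:info}
\sum_{b=1}^N\mathsf I(Y_{\ell,b};Z_{\ell,b})\le pLS .
\end{equation}
(For several passes, first enlarge $Y_{\ell,b}$ to all the pairs in $J_b$.) Given $b$, define
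\[
\cE=\cK\cap\bigcap_{b'<b}\Ret(J_{b'}),\qquad \cF=\cE\setminus\Ret(J_b),\qquad
x_i=\one_\cE Wh_i,\qquad a_\ell=\E[\one_\cE\langle W,M_\ell\rangle].
\]
Then $\P(\cE)\ge\eta$ for large $n$, and $|a_\ell|\le1$. The number $a_\ell$ measures how strongly block $\ell$ has been written.

\begin{lemma}[A good group]\label{lem:group}
The partition and the index $b$ can be chosen so that the following hold for all $\ell\ne\ell'$, with averages over $i\in B_{\ell,b}$ and $j\in B_{\ell',b}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\P(\cF)\le4/N$ and $\mathsf I(Y_{\ell,b};Z_{\ell,b})=o(\mu d)$.
\item $\av\E[s_{i,i}^2+\|Wh_i\|^4]=O(\log^2n)$.
\item $\av\E\|x_i\|^2=O(1)$, $\av\E(g_j^\top x_i)^2=O(1)$ and $\av\E[g_j^\top x_i]=o(1)$.
\item $\av\E[g_i^\top x_i]=(\sqrt{cL}\,a_\ell+o(1))\sqrt{\log n}$, and $\sqrt{cL}\,a_\ell\ge\eta/4$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For independent vectors $f_i\in\R^{d^2}$, the matrix Chernoff bound in expectation \cite{tropp} states that
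\[
\E\Big\|\sum_if_if_i^\top\Big\|_\op=O\Big(\Big\|\sum_i\E f_if_i^\top\Big\|_\op+\log d\cdot\E\max_i\|f_i\|^2\Big).
\]
Apply it over $i\in B_\ell$ to $f_i=\operatorname{vec}(g_ih_i^\top)$ and to $f_i=\operatorname{vec}(h_ih_i^\top-I_d)$. In both cases $\|\E f_if_i^\top\|_\op\le2$ and $\E\max_i\|f_i\|^2=O(d^2)$. Moreover, $s_{i,i}=\langle W,g_ih_i^\top\rangle$ and $\|Wh_i\|^2-1=\langle W^\top W,h_ih_i^\top-I_d\rangle$. Hence, however $W$ depends on the data,
\begin{equation}\label{eq:blockmom}
\av_{i\in B_\ell}\E[s_{i,i}^2+\|Wh_i\|^4]=O(1+d^2\log d/m)=O(\log^2n).
\end{equation}

Choose the partition uniformly at random, independently of the data. Given the data, the mean of $s_{i,i}$ over a group has variance at most $\mu^{-1}\av_{B_\ell}s_{i,i}^2$. Its expectation is the block mean $(d/\sqrt m)\langle W,M_\ell\rangle$. So some deterministic partition satisfies
\begin{equation}\label{eq:part}
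\sum_{\ell,b}\E\Big(\av_{i\in B_{\ell,b}}s_{i,i}-\frac d{\sqrt m}\langle W,M_\ell\rangle\Big)^2=O(N\log^2n/\mu)=o(1).
\end{equation}
Fix this partition, and consider three functions of $b$: the probability $\P(\cF)$, the sum over $\ell$ of the informations in (a), and the sum over $\ell$ of the averages in (b). Each exceeds four times its mean for at most a quarter of the values of $b$, so there is a $b$ for which none does. The events $\cF$ for different $b$ are disjoint. Together with \eqref{eq:info} and \eqref{eq:blockmom}, this proves (a) and (b).

For (c), let $G'$ and $H'$ be the $d\times\mu$ matrices with columns $g_j$ and $h_i$. The first two averages are at most $\E\|H'\|_\op^2/\mu$ and $\E[\|G'\|_\op^2\|H'\|_\op^2]/\mu^2$, and these are $O(1)$. The third has absolute value at most $\E[\|\av g_j\|\,\|\av h_i\|]\le d/\mu$.

The first claim in (d) follows from \eqref{eq:part}, because $d/\sqrt{m\log n}\to\sqrt{cL}$. For the second, recall that the empirical measure of $\mu$ independent samples in $\R^d$ approximates the probabilities of all half-spaces with expected uniform error $O(\sqrt{d/\mu})$ \cite[Section~8.3]{vershynin}. Outside an event of probability $n^{-1/21}$, this error is at most $n^{-1/5}$ for the targets and for the keys of each $B_{\ell,b}$. There are two consequences.

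First, a standard Gaussian exceeds $\frac12\sqrt{\log n}$ with probability $n^{-1/8-o(1)}$. So for every $z\in\R^d$, at least $k$ indices $j\in B_{\ell',b}$ satisfy $g_j^\top z\ge\frac12\sqrt{\log n}\,\|z\|$.

Second, integrating tail probabilities over $[0,3]$ gives $\av_i|e^\top h_i|\ge3/4$ for every unit vector $e$. As in \cite[Lemma~2]{source}, write $W^\top W=\sum_r\sigma_r^2e_re_r^\top$. Then $\|Wh_i\|\ge\sum_r\sigma_r^2|e_r^\top h_i|$ by concavity, and so $\av_i\|Wh_i\|\ge3/4$.

When $\Ret(J_b)$ also holds, these two facts give $\av_is_{i,i}\ge\frac38\sqrt{\log n}$. This covers $\cE$ apart from an event of probability $O(1/N)$. By (b) and Cauchy--Schwarz, that event contributes $o(1)$. Hence $\av\E[g_i^\top x_i]\ge(3\eta/8-o(1))\sqrt{\log n}$, which completes (d).
\end{proof}

From now on $b$ is fixed, and we write $Y_\ell=Y_{\ell,b}$ and $Z_\ell=Z_{\ell,b}$. Apply Lemma~\ref{lem:copy} to each pair $(Y_\ell,Z_\ell)$, using a separate uniform variable for each block. Let $\gamma_i$ be the resulting copy of $g_i$. By Lemma~\ref{lem:group}(a),
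\begin{equation}\label{eq:close}
\E\|Y_\ell-\widetilde Y_\ell\|^2=o(\mu d),\qquad\text{and in particular}\qquad \av_{i\in B_{\ell,b}}\E\|g_i-\gamma_i\|^2=o(d).
\end{equation}

Let $i,j_1,\dots,j_k$ range over the $b$th groups of $k+1$ different blocks, and put
\[
\Delta_{i,\bj}=g_i^\top x_i-\frac1k\sum_{r=1}^kg_{j_r}^\top x_i .
\]
These margins are nonnegative outside $\cF$. So for any nonnegative random weights,
\begin{equation}\label{eq:cert}
\av\E[\lambda_{i,\bj}\Delta_{i,\bj}]\ge-\big(\E[\one_\cF\av\lambda_{i,\bj}]\big)^{1/2}\big(\av\E[\lambda_{i,\bj}\Delta_{i,\bj}^2]\big)^{1/2}.
\end{equation}
In each converse we choose weights of the form \eqref{eq:lambda}, show that the right-hand side is $o(1)$, and compute the left-hand side.

\subsection{One pass: proof of Theorem~\ref{thm:one}(ii)}\label{sec:onepass}

Since $c<c_k$, we can choose $L\ge k+2$ so large that
\begin{equation}\label{eq:L}
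\frac{L-k}{(\sqrt{cL}+4)^2}>\frac1{c_k}.
\end{equation}
The first $k$ blocks will supply the competitors. Pass to a subsequence along which $(a_{k+1},\dots,a_L)$ converges, and denote the limit by $\alpha=(\alpha_{k+1},\dots,\alpha_L)$. Its entries are positive by Lemma~\ref{lem:group}(d).

\paragraph{Step 1: Independence.}
Let $\cH_\ell$ be generated by $Z_\ell$ together with the targets and uniform variables of all blocks other than $\ell$. Given $(H,X_{\ell-1})$, the earlier blocks, block $\ell$ and the later blocks are independent. The remaining components of $Z_\ell$ are then functions of block $\ell$ alone. This gives the first two of the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Given $Z_\ell$, the pair $(Y_\ell,\widetilde Y_\ell)$ is independent of $\cH_\ell$. Since $\widetilde Y_\ell$ is independent of $Z_\ell$, it is independent of $\cH_\ell$.
\item Given $Z_\ell$, the targets in later blocks are independent standard Gaussian vectors.
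\item The output $W$, the event $\cE$, and the copies $\widetilde Y_{\ell'}$ for $\ell'\ne\ell$ are $\cH_\ell$-measurable.
\end{enumerate}
For (F3), observe that all later states are determined by $X_\ell$ and the later data. Apart from $W$, the event $\cE$ involves the targets of block $\ell$ only through the groups before $b$, and these belong to $Z_\ell$.

\paragraph{Step 2: Directions for the tilts.}
For a unit vector $e=(e_{k+1},\dots,e_L)$, define
\[
M(e)=\sum_{\ell'}e_{\ell'}M_{\ell'},\qquad
\Sigma(e)=\sum_{\ell'}e_{\ell'}^2\av_{t\in B_{\ell'}}h_th_t^\top,\qquad
\zeta_i(e)=\frac{d\,M(e)h_i}{(h_i^\top\Sigma(e)h_i)^{1/2}} .
\]
Given $H$, the vectors $M(e)h_i$ are jointly Gaussian, with cross-covariances $d^{-2}(h_i^\top\Sigma(e)h_{i'})I_d$. So each $\zeta_i(e)$ is standard Gaussian given $H$. On $\cK$ we have $\|\Sigma(e)-I_d\|_\op\le n^{-1/5}$, and the correlations between different $\zeta_i(e)$ are $O(n^{-1/5})$. On $\cK$ we also have
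\[
\Big\|\av_{i\in B_{\ell,b}}\Big(\frac{d}{h_i^\top\Sigma(e)h_i}\Big)^{1/2}h_ih_i^\top-I_d\Big\|_\op=O(n^{-1/5}).
\]
Since $\|W^\top M(e)\|_*\le\|M(e)\|_\F$ and $\E\|M(e)\|_\F^2=1$, it follows that
\begin{equation}\label{eq:shift}
\av_{i\in B_{\ell,b}}\frac{\E[x_i^\top\zeta_i(e)]}{\sqrt d}=\E[\one_\cE\langle W,M(e)\rangle]+O(n^{-1/5})\longrightarrow\langle e,\alpha\rangle .
\end{equation}

\paragraph{Step 3: The weights.}
Fix $\ell>k$ and constants $t_\pm\ge0$ satisfying \eqref{eq:strict}. Let $\alpha_{>\ell}$ and $\alpha_{\ne\ell}$ be the vectors that keep the indicated entries of $\alpha$ and vanish elsewhere. Put
\[
\zeta_i^-=\zeta_i\Big(\frac{\alpha_{>\ell}}{\|\alpha_{>\ell}\|}\Big),\qquad
\zeta_i^+=\zeta_i\Big(\frac{\alpha_{\ne\ell}}{\|\alpha_{\ne\ell}\|}\Big),\qquad
C_\pm=\pm t_\pm\sqrt{\frac{\log n}d}\,I_d .
\]
When $\ell=L$ we take $t_-=0$, so that $\Lambda_{C_-}=1$ and $\zeta_i^-$ is not needed. Define $\lambda_{i,\bj}$ by \eqref{eq:lambda}, with $i\in B_{\ell,b}$ and $j_r\in B_{r,b}$.

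The $k+1$ factors of $\lambda_{i,\bj}$ use copies from the blocks $1,\dots,k,\ell$, and the vectors $\zeta_i^\pm$ use no targets from these blocks. By (F1) and \eqref{eq:meanone}, the factor belonging to block $\ell'$ has mean one given $\cH_{\ell'}$. By (F3), the other factors, the vector $x_i$ and the targets of other blocks are $\cH_{\ell'}$-measurable. We may therefore integrate out the factors one at a time. For $\phi(s)=s^2$, and then for $\phi(s)=s$, this gives
\begin{equation}\label{eq:peel}
\begin{aligned}
\E[\lambda_{i,\bj}\,\phi(g_i^\top x_i)]&=\E[\Lambda_{C_-}(\gamma_i,\zeta_i^-)\,\phi(g_i^\top x_i)],\\
\E[\lambda_{i,\bj}\,\phi(g_{j_r}^\top x_i)]&=\E[\Lambda_{C_+}(\gamma_{j_r},\zeta_i^+)\,\phi(g_{j_r}^\top x_i)].
\end{aligned}
\end{equation}

\paragraph{Step 4: Evaluate the certificate.}
Lemma~\ref{lem:tilt} applies to the first line of \eqref{eq:peel} conditionally on $Z_\ell$, and to the second conditionally on $Z_r$. The required independence is given by (F1) and (F3). The vectors $\zeta_i^-$ and $\zeta_i^+$ are conditionally standard Gaussian by (F2), because they use only targets that come after block $\ell$ and after block $r$, respectively.

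By \eqref{eq:tilt2} and Lemma~\ref{lem:group}(b,c), we have $\av\E[\lambda_{i,\bj}\Delta_{i,\bj}^2]=O(\log^4n)$. By (F1) and (F3), the copies in the blocks $1,\dots,k,\ell$ are independent of each other and of $(H,\zeta^-,\zeta^+)$. So Lemma~\ref{lem:weights} applies conditionally on any $H$ for which $\cK$ holds. As $\cF\subseteq\cK$,
\begin{equation}\label{eq:mass}
\E[\one_\cF\av\lambda_{i,\bj}]\le\big(\P(\cF)\,\E[\one_\cK T_1^2]\big)^{1/2}+\E[\one_\cK T_2]=O(N^{-1/2}).
\end{equation}
The right-hand side of \eqref{eq:cert} is thus $O(N^{-1/4}\log^2n)=o(1)$.

For the left-hand side we use \eqref{eq:tilt1}. By Cauchy--Schwarz, \eqref{eq:close} and Lemma~\ref{lem:group}(c), the averaged error is $o(\sqrt{\log n})$. Lemma~\ref{lem:group}(c,d) and \eqref{eq:shift} then give
\begin{align*}
\av\E[\lambda_{i,\bj}\,g_i^\top x_i]&=\big(\sqrt{cL}\,\alpha_\ell-t_-\|\alpha_{>\ell}\|+o(1)\big)\sqrt{\log n},\\
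\av\E[\lambda_{i,\bj}\,g_{j_r}^\top x_i]&=\big(t_+\|\alpha_{\ne\ell}\|+o(1)\big)\sqrt{\log n}.
\end{align*}
Substituting in \eqref{eq:cert} and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:key}
\sqrt{cL}\,\alpha_\ell\ge t_-\|\alpha_{>\ell}\|+t_+\|\alpha_{\ne\ell}\|,\qquad k<\ell\le L .
\end{equation}
The vector $\alpha$ does not depend on $t_\pm$, so by continuity \eqref{eq:key} holds on all of $\mathcal T_k$. This includes $\ell=L$, where the term in $t_-$ vanishes.

\paragraph{Step 5: Add up the cost of the blocks.}
Since \eqref{eq:key} is homogeneous, we may rescale so that $\|\alpha\|=1$. Put $q_\ell=\|\alpha_{>\ell}\|^2$, so that $q_k=1$ and $q_L=0$. We have $\|\alpha_{\ne\ell}\|\ge1-\alpha_\ell$, and $t_+\le2$ on $\mathcal T_k$. Maximizing \eqref{eq:key} over $\mathcal T_k$ therefore yields
\[
q_{\ell-1}-q_\ell=\alpha_\ell^2\ge\delta\,y_k(q_\ell)^2,\qquad\text{where }\delta=(\sqrt{cL}+2)^{-2}.
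\]
The variational formula in \eqref{eq:y} gives $y_k(q+s)\le y_k(q)+\sqrt{2s}$. Hence $y_k\le(1+\sqrt{2\delta})\,y_k(q_\ell)$ on the interval of length $\delta y_k(q_\ell)^2$ that starts at $q_\ell$. These $L-k$ intervals lie in $[0,1]$ and have disjoint interiors. By \eqref{eq:int},
\[
\frac1{c_k}=\int_0^1\frac{dq}{y_k(q)^2}\ge\frac{(L-k)\delta}{(1+\sqrt{2\delta})^2}=\frac{L-k}{(\sqrt{cL}+2+\sqrt2)^2}.
\]
This contradicts \eqref{eq:L}. \qed

\subsection{Several passes: proof of Theorem~\ref{thm:many}(ii)}

With several passes, the states at the block boundaries may depend on all the data, and (F2) is no longer available. We tilt only the competitors, in a direction computed from $W$ itself. Take $L=k+1$. Fix $t$ with $c<t^2<2+2/k$, and fix a large constant $K$.

\paragraph{Step 1: Independence.}
Now $Z=Z_\ell$ does not depend on $\ell$, and it determines $W$ and $\cE$. The event that $X$ takes a given value is a product event over the blocks: it says that in each pass, each block maps the prescribed incoming state to the prescribed outgoing state. So the blocks are independent given $X$. They remain independent when some pairs of each block are revealed. Consequently, given $Z$, the pairs $(Y_\ell,\widetilde Y_\ell)$ are independent, and each $\widetilde Y_\ell$ is standard Gaussian. Write $\zeta_i$ for the copy of the key $h_i$. By \eqref{eq:close}, $\av\E\|h_i-\zeta_i\|^2=o(d)$.

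\paragraph{Step 2: The weights.}
Let $\overline W$ be obtained from $W$ by replacing each singular value $\sigma$ with $\min\{\sigma,K/\sqrt d\}$, and put
\[
C=t\sqrt{\log n}\;\frac{\overline W}{\max\{\|\overline W\|_\F,1/K\}} .
\]
This matrix is admissible and is a function of $Z$. Since $\langle W,\overline W\rangle\ge\|\overline W\|_\F^2$ and $(\sigma-K/\sqrt d)_+\le\sigma^2\sqrt d/K$,
\begin{equation}\label{eq:clip}
\langle W,C\rangle\ge t\sqrt{\log n}\,(\|\overline W\|_\F-1/K),\qquad \|W-\overline W\|_*\le\sqrt d/K .
\end{equation}
Fix $\ell$. Let $i$ range over $B_{\ell,b}$, and let $j_1,\dots,j_k$ range over the $b$th groups of the other $k$ blocks. Use the weights \eqref{eq:lambda} with $C_-=0$, $C_+=C$ and $\zeta_i^\pm=\zeta_i$. Condition \eqref{eq:strict} holds with $(t_-,t_+)=(0,t)$.

\paragraph{Step 3: Evaluate the certificate.}
Given $Z$ and the data and copies of the other blocks, each factor of $\lambda_{i,\bj}$ has mean one. So \eqref{eq:peel} holds again. By Step~1, Lemmas~\ref{lem:tilt} and \ref{lem:weights} apply conditionally on $Z$, the latter with $\rho_{ii'}=0$. They give $\av\E[\lambda_{i,\bj}\Delta_{i,\bj}^2]=O(\log^4n)$ and \eqref{eq:mass}, so the right-hand side of \eqref{eq:cert} is $o(1)$.

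The signal is not tilted, and its average is given by Lemma~\ref{lem:group}(d). For a competitor, the shift in \eqref{eq:tilt1} is
\[
\E[x_i^\top C\zeta_i]=\E[\one_\cE\langle W,C\rangle]+\E[\one_\cE(h_i-\zeta_i)^\top W^\top C\zeta_i],
\]
because $\zeta_i$ is independent of $Z$. Also, $\E\|W^\top C\zeta_i\|^2=\E\|W^\top C\|_\F^2=O(\log n/d)$. The last term is therefore $o(\sqrt{\log n})$ on average over $i$. So are the untilted mean and the error in \eqref{eq:tilt1}, by Lemma~\ref{lem:group}(c) and \eqref{eq:close}. Thus \eqref{eq:cert} and \eqref{eq:clip} give
\begin{equation}\label{eq:multi}
\sqrt{cL}\,a_\ell\ge t\,\big(\E[\one_\cE\|\overline W\|_\F]-1/K\big)-o(1)\qquad\text{for every }\ell .
\end{equation}

\paragraph{Step 4: Compare with the available signal.}
Let $M=L^{-1/2}\sum_\ell M_\ell$ and $\bar a=\E[\one_\cE\langle W,M\rangle]$, so that $\av_\ell\sqrt{cL}\,a_\ell=\sqrt c\,\bar a$. Given the keys, the rows of $M$ are independent $\mathcal N(0,\Sigma/d^2)$ vectors, where $\Sigma=\av_{i\le Lm}h_ih_i^\top$ and $\E\|\Sigma-I_d\|_\op\to0$. Hence $\E|\|M\|_\F-1|\to0$ and $\E\|M\|_\op\le3/\sqrt d$ for large $n$. Splitting $W=\overline W+(W-\overline W)$ and using \eqref{eq:clip}, we get
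\[
\bar a\le\E[\one_\cE\|\overline W\|_\F]+3/K+o(1).
\]
Averaging \eqref{eq:multi} over $\ell$ now gives $(t-\sqrt c)\,\bar a\le4t/K+o(1)$. But $t>\sqrt c$, and $\bar a\ge\eta/(4\sqrt c)$ by Lemma~\ref{lem:group}(d). For $K$ large enough this is a contradiction. \qed

\section{Conclusion}

The factor of four between CMM and the optimal linear memory has three separate sources. Cancelling past cross-talk and scheduling the writing strengths lowers the constant from $8$ to $4/\log2$, and this is all that one pass allows. Cancelling future cross-talk requires a second pass and lowers it to $4$. The last factor of two comes from finding the rare competitors with exceptional scores. For that, passes times memory must be comparable to the size of the data set. Under the TAM criterion with list size $k$, this last cost shrinks: the multi-pass constant exceeds $2$ by exactly $2/k$.

Several questions remain open. We have not determined the one-pass threshold when the state has $\theta nd$ bits for a fixed $\theta>0$. For $k\ge2$ our converses concern the TAM criterion, and they do not cover the weaker requirement that each target have rank at most $k$. Finally, one could give the learner free access to the vocabulary and stream only the keys. The construction of \cite{source} then runs in two passes, but we do not know the one-pass constant.

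\appendix
\section{Gaussian estimates}

\subsection{Weighted cross-talk: proof of Lemma~\ref{lem:cross}}\label{app:cross}

Let $\omega_t,\omega_t'$ be independent standard Gaussian variables and let $z$ be a deterministic vector. For $0\le s<1/\|z\|_\infty$,
\[
\log\E e^{s\sum_tz_t\omega_t\omega_t'}=-\frac12\sum_t\log(1-s^2z_t^2)\le\frac{s^2\|z\|_2^2}{2(1-s\|z\|_\infty)} .
\]
The sub-gamma tail bound \cite[Section~2.4]{blm} gives
\begin{equation}\label{eq:subgamma}
\P\Big(\sum_tz_t\omega_t\omega_t'>\|z\|_2\sqrt{2u}+\|z\|_\infty u\Big)\le e^{-u}.
\end{equation}

Let $J=\{i,j_0,\dots,j_k\}$ and $v=\sum_r\theta_r^2V(A_r)$, and note that $v\le n^{o(1)}$. Except with probability $n^{-x}$, the Gram matrices of $(g_t/\sqrt D)_{t\in J}$ and $(h_t/\sqrt D)_{t\in J}$ are entrywise within $n^{-1/5}$ of the identity. Condition on such values. Every summand with $t\in J$ contains an off-diagonal inner product, so these summands total $O(n^{-1/5}\log n)$. The others form a sum as in \eqref{eq:subgamma}, with
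\[
z_t=\frac{\beta_t}{D^2}\,\Big\|\sum_r\theta_r\one\{t\in A_r\}g_{j_r}\Big\|\,\|h_i\|,\qquad t\notin J .
\]
Here $\|z\|_2^2\le(1+O(n^{-1/5}))v$ and $\|z\|_\infty=O(\log n/D)$. With $u=x\log n$, the level in \eqref{eq:subgamma} is at most $\sqrt{2xv\log n}+o(1)$. \qed

\subsection{Tilted scores: proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Express $\gamma$ and $\zeta$ in the left and right singular bases of $C$, and let $\sigma_1,\dots,\sigma_d$ be the singular values. With $\mathsf{He}_\nu$ the orthonormal Hermite polynomials, Mehler's formula reads
\begin{equation}\label{eq:mehler}
\Lambda_C(\gamma,\zeta)=\prod_{r=1}^d\frac{1}{\sqrt{1-\sigma_r^2}}\exp\Big(\frac{2\sigma_r\gamma_r\zeta_r-\sigma_r^2(\gamma_r^2+\zeta_r^2)}{2(1-\sigma_r^2)}\Big)
=\sum_{\nu\in\mathbb Z_{\ge0}^d}\sigma^\nu\,\mathsf{He}_\nu(\gamma)\mathsf{He}_\nu(\zeta).
\end{equation}
The terms of degrees zero and one sum to $1$ and to $U=\gamma^\top C\zeta$, respectively. Hence, as operators on Gaussian $L^2$, the kernels $\Lambda-1$ and $\Lambda-1-U$ have norms $\|C\|_\op$ and $\|C\|_\op^2$.

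Suppose that a kernel $R$ has norm $\|R\|$, and that $f,f'$ are random vectors with $(f,\gamma)$ independent of $(f',\zeta)$. Apply the operator bound to each coordinate of $\E[f\mid\gamma]$ and $\E[f'\mid\zeta]$, and sum by Cauchy--Schwarz. This gives
\begin{equation}\label{eq:kernel}
|\E[R(\gamma,\zeta)\langle f,f'\rangle]|\le\|R\|\,(\E\|f\|^2\,\E\|f'\|^2)^{1/2}.
\end{equation}
By \eqref{eq:meanone} and $\E[\gamma^\top x]=0$,
\[
\E[\Lambda g^\top x]-\E[g^\top x]-\E[x^\top C\zeta]=\E[(\Lambda-1)\langle g-\gamma,x\rangle].
\]
So \eqref{eq:kernel} proves \eqref{eq:tilt1}.

For \eqref{eq:tilt2}, write $(g^\top x)^2=\langle gg^\top,xx^\top\rangle$ and $\Gamma=(\E\|g\|^4\,\E\|x\|^4)^{1/2}$. By \eqref{eq:kernel}, the kernel $\Lambda-1-U$ contributes at most $\|C\|_\op^2\Gamma$. Since $g$ and $x$ are independent,
\[
\E[(1+U)(g^\top x)^2]\le(1+\log^2n)\,\E(g^\top x)^2+\big(\E[U^2\one\{U>\log^2n\}]\big)^{1/2}\Gamma .
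\]
Admissibility and \eqref{eq:subgamma} give $\P(U>\log^2n)\le e^{-\log^2n}$ for large $n$, and $\E U^4=O(\log^2n)$. The last term is therefore at most $\Gamma/d$. Finally, $\|C\|_\op^2=O(\log n/d)$ and $\Gamma/d\le d^{-2}\E\|g\|^4+\E\|x\|^4$. This proves \eqref{eq:tilt2}. \qed

\subsection{Total weight: proof of Lemma~\ref{lem:weights}}\label{app:weights}

By \eqref{eq:strict}, there is $\delta\in(0,1)$ such that the levels $K_\pm=n^{t_\pm^2/2+\delta}$ satisfy
\begin{equation}\label{eq:levels}
K_-=o(\mu),\qquad K_-K_+^k=o(\mu^{k+1}).
\end{equation}
Let $T_1$ be the average of \eqref{eq:lambda} after each factor $\Lambda_{C_\pm}$ is replaced by $\widehat\Lambda_\pm=\Lambda_{C_\pm}\one\{\Lambda_{C_\pm}\le K_\pm\}$. Let $T_2$ be the remainder.

\paragraph{The remainder.}
For $0<u<1$, Gaussian integration in \eqref{eq:mehler} gives
\[
\E\Lambda_C^{1+u}=\prod_r(1-\sigma_r^2)^{-u/2}(1-u^2\sigma_r^2)^{-1/2}=\exp\Big(\frac{u(1+u)}2\|C\|_\F^2+o(1)\Big)
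\]
for admissible $C$. Take $u=\delta/4$. Since $t_\pm^2<4$,
\[
\E[\Lambda_{C_\pm}-\widehat\Lambda_\pm]\le K_\pm^{-u}\,\E\Lambda_{C_\pm}^{1+u}\le2n^{-u\delta+2u^2}=2n^{-\delta^2/8}.
\]
Given the $\zeta$'s, the factors of $\lambda_{i,\bj}$ are independent and have mean one. Hence $\E T_2\le2(k+1)n^{-\delta^2/8}$.

\paragraph{The truncated part.}
We have $T_1=\av_i\tau_i$, where
\[
\tau_i=\widehat\Lambda_-(\gamma_i,\zeta_i^-)\prod_{r=1}^k\av_{j_r}\widehat\Lambda_+(\gamma_{j_r},\zeta_i^+).
\]
Given the $\zeta$'s, these $k+1$ factors are independent. Expand each product of two averages according to whether the two indices $j_r$ coincide. For $i\ne i'$ this gives
\[
\E[\tau_i^2\mid\zeta]\le K_-(1+K_+/\mu)^k,\qquad
\E[\tau_i\tau_{i'}\mid\zeta]\le(1+\Theta_{ii'}/\mu)^k,
\]
where $\Theta_{ii'}=\E_\gamma[\Lambda_{C_+}(\gamma,\zeta_i^+)\Lambda_{C_+}(\gamma,\zeta_{i'}^+)]$. By \eqref{eq:levels}, the terms with $i=i'$ contribute $o(1)$ to $\E T_1^2$. It remains to show that $\E\Theta_{ii'}^k=O(1)$.

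By the Hermite expansion, $\Theta_{ii'}$ is the kernel \eqref{eq:mehler} with each singular value $\sigma_r$ of $C_+$ replaced by $\sigma_r^2$. Dropping the negative terms in its exponent, we get
\[
\Theta_{ii'}^k\le\prod_r(1-\sigma_r^4)^{-k/2}\,e^{s_r\omega_r\omega_r'},\qquad s_r=\frac{k\sigma_r^2}{1-\sigma_r^4}.
\]
Here $(\omega_r,\omega_r')$ are the coordinates of $(\zeta_i^+,\zeta_{i'}^+)$ in the right singular basis. They form independent standard Gaussian pairs with correlation $\rho=\rho_{ii'}$. For small $s$, such a pair satisfies $\E e^{s\omega\omega'}=((1-s\rho)^2-s^2)^{-1/2}$. Therefore
\[
\log\E\Theta_{ii'}^k\le O\Big(|\rho|\sum_r\sigma_r^2+\sum_r\sigma_r^4\Big)=O(1),
\]
because $|\rho|\le1/\log n$ and $C_+$ is admissible. \qed

\end{document}
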